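\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RHMC}{\textsf{RHMC}}

\title{A Short Proof of Accelerated Mixing for\\ Randomized Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mixing theorems of Mitra, Srinivasan, Wang, and Wibisono for idealized Randomized Hamiltonian Monte Carlo, with the same hypotheses and constants.
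For a smooth log-concave target, these theorems reach \textsf{KL} error $\varepsilon$ in expected integration time of order $1/\sqrt{\varepsilon}$, and of order $(1/\sqrt{\alpha})\log(1/\varepsilon)$ under Talagrand's inequality with constant $\alpha$.
Their main step is a second-order estimate for the Wasserstein distance along Hamiltonian flow.
We obtain it by applying Jensen's inequality to one random variable, whose mean is bounded using Plancherel's theorem and the maximum modulus principle.
The argument works directly for every initial law allowed by the theorems.
It uses no optimal transport map, Monge--Amp\`ere equation, continuity equation, or regularization of the initial law.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}

Markov chain methods sample from a density $\nu\propto e^{-f}$ on $\R^d$ by running a process that converges to $\nu$, so their cost depends on the speed of that convergence.
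The usual benchmark is the overdamped Langevin dynamics.
The time it needs to bring the Kullback--Leibler ($\KL$) divergence below $\varepsilon$ is at most of order
\begin{itemize}[itemsep=0pt]
\item $(1/\alpha)\log(1/\varepsilon)$, under a log-Sobolev inequality with constant $\alpha$ \cite{OV00};
\item $1/\varepsilon$, under log-concavity alone \cite{OV01}.
\end{itemize}
Dynamics with momentum can replace $1/\alpha$ by its square root for log-concave targets.
In $\chi^2$ divergence, this was shown for underdamped Langevin dynamics in \cite{CLW23} and for Randomized Hamiltonian Monte Carlo (\RHMC) in \cite{LW22}.
The corresponding results in $\KL$ divergence are due to Lu \cite{Lu26} and to Monmarch\'e and Wang \cite{MW26}.

Mitra, Srinivasan, Wang, and Wibisono \cite{MSWW26} proved that \RHMC{} accelerates both benchmarks, for a large class of integration-time distributions.
Their theorems follow quickly from an inequality for the time-averaged $\KL$ divergence along Hamiltonian flow, which we call the \emph{averaging inequality} (Lemma~\ref{lem:average} below).
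Proving this inequality is the bulk of their work.
They construct the flow of the conditional mean velocity and compute its acceleration.
Following \cite{Lu26}, they then integrate by parts against the distributional Hessian of a Brenier potential.
This is done for regular initial laws, and an approximation argument covers the rest.

Two later papers revisit the inequality.
Li and Lu \cite{LL26b} extend it to controlled kinetic equations with no upper bound on $\nabla^2f$.
They use the Wasserstein acceleration inequality of \cite{LL26a}, integration by parts for the distributional Jacobian of the transport map, and smooth approximation.
Bou-Rabee \cite{BR26b} adapts it to the Verlet integrator.
He uses a second variation along free drifts, a regularization argument, and an estimate from \cite{BR26a} for the velocity entropy between kicks.
In this paper we show that the theorems of \cite{MSWW26} can be proved without these tools.

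\subsection{Randomized Hamiltonian Monte Carlo}

The energy $H(x,y)=f(x)+\frac12\|y\|^2$ generates the \emph{Hamiltonian flow}
\begin{equation}\label{eq:HF}\tag{\textsf{HF}}
\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).
\end{equation}
We write $(X_t,Y_t)=\Psi_t(X_0,Y_0)$, and $\Psi_t^X$ for the position component of $\Psi_t$.
Hamiltonian Monte Carlo \cite{DKPR87} repeatedly draws a Gaussian velocity and follows this flow.
In \RHMC{} the duration of each trajectory is random as well \cite{Mac89,BRSS17}.
Algorithm~\ref{alg} is the version studied in \cite{MSWW26}.

\begin{algorithm}[ht]
\caption{Randomized Hamiltonian Monte Carlo (\RHMC)}\label{alg}
\begin{algorithmic}
\REQUIRE A starting point $x_0\sim\mu_0$, a density $w$ on $[0,\infty)$, and scales $T_1,\dots,T_K>0$.
\FOR{$k=1,\dots,K$}
\STATE Sample $y_k\sim\mathcal N(0,\mathrm I_d)$ and $U_k\sim w$, independently of each other and of the past.
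\STATE Put $\tau_k=T_kU_k$ and $x_k=\Psi^X_{\tau_k}(x_{k-1},y_k)$. Let $\mu_k$ be the law of $x_k$.
\ENDFOR
\RETURN $x_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Our contributions}

We prove Theorems~1 and~2 of \cite{MSWW26} and their corollaries at full strength.
Our contribution is the proof of the averaging inequality in Section~\ref{sec:technique}.
The inequality itself, and the route from it to the theorems in Section~\ref{sec:proofs}, belong to \cite{MSWW26}; we include that route in slightly shortened form.
Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.22\textwidth}p{0.43\textwidth}p{0.28\textwidth}@{}}
\textbf{Task}&\textbf{In \cite{MSWW26}}&\textbf{Here}\\
\midrule
Compare nearby times&Continuity and momentum equations; regularity and flow of the mean velocity&The Hamiltonian trajectories\\
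Produce the $\KL$ terms&Hessian measure of the Brenier potential; cutoffs; Monge--Amp\`ere equation&Lemma~\ref{lem:kernel} and Jensen's inequality\\
Integrate in time&Continuity of $\KL$; derivative at time zero; concavity criterion&One test function\\
Allow general initial laws&Truncation, smoothing, and a limit&No extra step\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the averaging inequality.}\label{tab}
\end{table}

The idea is as follows.
Couple $X_t$ optimally with $Z\sim\nu$, and use the same $Z$ to bound the squared Wasserstein distance at time $t+h$ by $\E\|X_{t+h}-Z\|^2$.
This is wasteful: at equilibrium the distance is zero, while the bound is about $dh^2$.
The proof in \cite{MSWW26} avoids the waste by moving particles with their conditional mean velocity, which is why it needs regularity.
We keep the true trajectories and estimate the waste from below.
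The randomness of the velocity spreads out the coupling $(X_{t+h},Z)$, and a spread-out coupling is suboptimal by an amount that entropy controls.
Subtracting this amount gives the averaging inequality.

The static estimate we use, Lemma~\ref{lem:kernel}, is a dual form of a known bound in entropic optimal transport; Section~\ref{sec:connections} gives its history.
We prove it from scratch, so the paper relies only on textbook results.

\section{Background}

We identify absolutely continuous laws with their densities.
The standard Gaussian density on $\R^d$ is $\gamma_d$, and $s_+=\max\{s,0\}$.

\paragraph{Wasserstein distance and \textsf{KL} divergence.}
For laws $\rho,\nu$ with finite second moments, $\Wass_2^2(\rho,\nu)$ is the infimum of $\E\|X-Z\|^2$ over couplings of $X\sim\rho$ and $Z\sim\nu$.
The infimum is attained, and Kantorovich duality holds \cite[Theorems~4.1 and~5.10(i)]{Vil09}:
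\begin{equation}\label{eq:duality}
\frac12\Wass_2^2(\rho,\nu)=\sup_{\phi,\psi}\left\{\int\phi\dd\rho+\int\psi\dd\nu\right\},
\end{equation}
where the supremum is over bounded continuous $\phi,\psi\colon\R^d\to\R$ such that
\begin{equation}\label{eq:gap}
\Delta(x,z):=\tfrac12\|x-z\|^2-\phi(x)-\psi(z)\ge0\qquad\text{for all }x,z\in\R^d.
\end{equation}
The $\KL$ divergence is $\KL(\rho\dvert\nu)=\int\rho\log(\rho/\nu)\ge0$.
When it is finite, $\log(\rho/\nu)$ is $\rho$-integrable.
Passing to marginals does not increase it.
Both $\Wass_2^2(\cdot,\nu)$ and $\KL(\cdot\dvert\nu)$ are convex under mixtures, by \eqref{eq:duality} and Jensen's inequality respectively.

\paragraph{Convexity.}
For $M\ge0$, the density $\nu\propto e^{-f}$ is \emph{$M$-semi-log-concave} if
\begin{equation}\label{eq:semiconvex}
D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge-\frac M2\|z-x\|^2\qquad\text{for all }x,z\in\R^d.
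\end{equation}
Log-concavity is the case $M=0$.

\paragraph{Functional inequalities.}
Call a law $\rho$ \emph{admissible} if it has a strictly positive density, a finite second moment, and $\KL(\rho\dvert\nu)<\infty$.
\emph{Talagrand's inequality} with constant $\alpha>0$ asks that $\frac\alpha2\Wass_2^2(\rho,\nu)\le\KL(\rho\dvert\nu)$ for all admissible $\rho$.

\paragraph{Standing assumption.}
The following hypothesis of \cite{MSWW26} is in force for the rest of the paper.

\begin{assumption}\label{as:target}
The probability density $\nu\propto e^{-f}$ has a finite second moment, $f\in C^2(\R^d)$, and $\nabla f$ is $L$-Lipschitz for some $L\in(0,\infty)$.
\end{assumption}

In particular, $|f|$ grows at most quadratically, so $f$ is integrable under every admissible law.

\section{Main mixing time results for \RHMC}

The integration times are drawn from the same class as in \cite{MSWW26}.
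It contains suitably scaled uniform, triangular, and exponential distributions.

\begin{assumption}\label{as:time}
The probability density $w\colon[0,\infty)\to[0,\infty)$ is log-concave and non-increasing, and $U\sim w$ has $\E[U^2]=1$.
\end{assumption}

\subsection{When the target is semi-log-concave and satisfies Talagrand's inequality}

\begin{theorem}[{\cite[Theorem~1]{MSWW26}}]\label{thm:TI}
Under Assumptions~\ref{as:target} and~\ref{as:time}, let $\nu$ be $M$-semi-log-concave and satisfy Talagrand's inequality with constant $\alpha>M\ge0$.
Run \RHMC{} from an admissible $\mu_0$ with $T_k=2/\sqrt{\alpha-M}$.
Then, for all $K\ge1$,
\[
\KL(\mu_K\dvert\nu)\le\left(1-\frac{\alpha-M}{18\alpha}\right)^K\KL(\mu_0\dvert\nu).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofTI}.
The resulting bound on the cost is derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:TI}
In the setting of Theorem~\ref{thm:TI}, let $0<\varepsilon<\KL(\mu_0\dvert\nu)$ and $\ell=\log(\KL(\mu_0\dvert\nu)/\varepsilon)$.
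Then $K=\lceil\ell/\log\frac{18\alpha}{17\alpha+M}\rceil$ iterations give $\KL(\mu_K\dvert\nu)\le\varepsilon$, and
\[
\E\sum_{k=1}^K\tau_k\le\frac{38\,\alpha\lceil\ell\rceil}{(\alpha-M)^{3/2}}.
\]
If $w$ vanishes outside $[0,B]$, then $\sum_k\tau_k$ is almost surely at most $B$ times the right-hand side.
\end{corollary}

\subsection{When the target is only log-concave}

\begin{theorem}[{\cite[Theorem~2]{MSWW26}}]\label{thm:LC}
Under Assumptions~\ref{as:target} and~\ref{as:time}, let $\nu$ be log-concave.
Run \RHMC{} from an admissible $\mu_0$ with $T_k=(9/8)^{k/2}$.
Then, for all $K\ge1$,
\[
\KL(\mu_K\dvert\nu)+\frac19\left(\frac89\right)^K\Wass_2^2(\mu_K,\nu)\le\left(\frac89\right)^K\Phi_0,
\qquad \Phi_0:=\KL(\mu_0\dvert\nu)+\frac19\Wass_2^2(\mu_0,\nu).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofLC}, and the cost is again computed in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:LC}
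In the setting of Theorem~\ref{thm:LC}, let $0<\varepsilon<\KL(\mu_0\dvert\nu)$.
Then $K=\lceil\log(\Phi_0/\varepsilon)/\log(9/8)\rceil$ iterations give $\KL(\mu_K\dvert\nu)\le\varepsilon$, and
\[
\E\sum_{k=1}^K\tau_k\le19\sqrt{\Phi_0/\varepsilon}.
\]
If $w$ vanishes outside $[0,B]$, then $\sum_k\tau_k$ is almost surely at most $B$ times the right-hand side.
\end{corollary}

\subsection{Proof technique: Averaging through Kantorovich duality}\label{sec:technique}

Fix an admissible $\rho_0$ and run \eqref{eq:HF}, for all $t\in\R$, from $(X_0,Y_0)\sim\rho_0\otimes\gamma_d$.
Let $p_t$ be the law of $(X_t,Y_t)$ and $\rho_t$ the law of $X_t$.
Set
\[
q_t=\rho_t/\nu,\qquad \F(t)=\KL(\rho_t\dvert\nu)=\E\log q_t(X_t),\qquad \W(t)=\Wass_2^2(\rho_t,\nu).
\]

\subsubsection{Basic properties of the Hamiltonian dynamics}

We need four routine facts, which are verified in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
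The following hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item On each compact time interval, $\|X_t\|+\|Y_t\|+\|\nabla f(X_t)\|\le C(1+\|X_0\|+\|Y_0\|)$ for a deterministic constant $C$.
\item Each $\rho_t$ is admissible, $0\le\F(t)\le\F(0)$, and $p_t(X_t,Y_t)=q_0(X_0)\,\nu(X_t)\,\gamma_d(Y_t)$.
\item The function $\F$ is measurable, $\W$ is continuous, and both are even.
\item If $0<Lh^2\le\frac12$, then for all $x\in\R^d$ and all Borel $g\colon\R^d\to[0,\infty]$,
\[
\int g(\Psi_h^X(x,y))\dd y\le\frac{e^{2dLh^2}}{|h|^d}\int g(x')\dd x'.
\]
\end{enumerate}
\end{lemma}

\subsubsection{A kernel bound}

Convolution with $e^{-\lambda\|x\|^2/2}$ has norm $(2\pi/\lambda)^{d/2}$ on $L^2(\R^d)$.
The next lemma says that inserting feasible Kantorovich potentials in the exponent does not increase this norm.

\begin{lemma}\label{lem:kernel}
Let $\Delta$ be as in \eqref{eq:gap}.
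For all probability densities $\rho,\sigma$ on $\R^d$ and all $\lambda>0$,
\[
\iint e^{-\lambda\Delta(x,z)}\sqrt{\rho(x)\sigma(z)}\dd x\dd z\le\left(\frac{2\pi}{\lambda}\right)^{d/2}.
\]
\end{lemma}

\begin{proof}
Let $a$ and $b$ be $\sqrt\rho$ and $\sqrt\sigma$ multiplied by the indicator of a ball, so that $\|a\|_2,\|b\|_2\le1$.
By monotone convergence, it is enough to bound
\[
G(\lambda)=\iint e^{-\lambda\Delta(x,z)}a(x)b(z)\dd x\dd z.
\]
This is an entire function of $\lambda$.
It is bounded on the half-plane $\operatorname{Re}\lambda\ge0$, because $\Delta\ge0$.
For real $s\ne0$, expanding the square in $\Delta$ gives
\[
G(is)=\iint e^{is\langle x,z\rangle}\Bigl[e^{is(\phi(x)-\|x\|^2/2)}a(x)\Bigr]\Bigl[e^{is(\psi(z)-\|z\|^2/2)}b(z)\Bigr]\dd x\dd z.
\]
Each bracket has $L^2$ norm at most one, so Cauchy--Schwarz and Plancherel's theorem give $|G(is)|\le(2\pi/|s|)^{d/2}$.

For $\delta>0$, the function $\lambda^dG(\lambda)^2/(1+\delta\lambda)^{d+1}$ therefore has modulus at most $(2\pi)^d$ on the imaginary axis.
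It is holomorphic near the closed right half-plane and tends to zero at infinity there.
By the maximum modulus principle, the same bound holds on the whole half-plane.
Take $\lambda>0$ and let $\delta\downarrow0$.
\end{proof}

\subsubsection{Bounding the average \textsf{KL} divergence}

We can now prove the averaging inequality, which is \cite[Lemma~3]{MSWW26} rearranged.

\begin{lemma}\label{lem:average}
If $\nu$ is $M$-semi-log-concave, then for all $T\ge0$,
\begin{equation}\label{eq:average}
\W(T)-\W(0)\le\int_0^T(T-t)\bigl(4\F(0)-6\F(t)+M\W(t)\bigr)\dd t.
\end{equation}
\end{lemma}

\begin{proof}
Let $|t|\le T$ and $0<|h|\le\min\{1,(2L)^{-1/2}\}$.
Take an optimal coupling of $\rho_t$ and $\nu$.
Given the trajectory, draw $Z$ from the conditional law of this coupling given that its first coordinate is $X_t$.
Then $Z\sim\nu$ and $\E\|X_t-Z\|^2=\W(t)$.
Moreover, the conditional density of $Y_t$ given $(X_t,Z)$ is $p_t(X_t,\cdot)/\rho_t(X_t)$.

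\medskip\noindent\textbf{Step 1: Jensen's inequality.}
For $\phi,\psi,\Delta$ as in \eqref{eq:gap}, define
\[
g(x,z)=e^{-\Delta(x,z)/h^2}\sqrt{\frac{\rho_{t+h}(x)}{\nu(z)}},
\qquad
\Xi=\frac{g(X_{t+h},Z)}{(2\pi)^{d/2}}\cdot\frac{\rho_t(X_t)}{p_t(X_t,Y_t)}.
\]
The last factor cancels the conditional density of $Y_t$.
Since $X_{t+h}=\Psi_h^X(X_t,Y_t)$, Lemma~\ref{lem:flow}(iv) and then Lemma~\ref{lem:kernel} with $\lambda=h^{-2}$ give
\[
\E\,\Xi=\frac1{(2\pi)^{d/2}}\,\E\int g(\Psi_h^X(X_t,y),Z)\dd y
\le\frac{e^{2dLh^2}}{(2\pi h^2)^{d/2}}\iint g(x,z)\nu(z)\dd x\dd z
\le e^{2dLh^2}.
\]
On the other hand, Lemma~\ref{lem:flow}(ii) gives, almost surely,
\[
2\log\Xi=-\frac{2\Delta(X_{t+h},Z)}{h^2}+\|Y_t\|^2+f(Z)-f(X_{t+h})
+\log q_{t+h}(X_{t+h})+2\log\frac{q_t(X_t)}{q_0(X_0)}.
\]
Every term is integrable, and Jensen's inequality yields $\E[2\log\Xi]\le4dLh^2$.
Multiply by $h^2$ and take the supremum over $\phi,\psi$, using \eqref{eq:duality}.
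The result is
\begin{equation}\label{eq:gain}
\W(t+h)\le\E\,Q_h+h^2\bigl(2\F(0)-2\F(t)-\F(t+h)\bigr)+4dLh^4,
\end{equation}
where
\[
Q_h=\|X_{t+h}-Z\|^2-h^2\bigl(\|Y_t\|^2+f(Z)-f(X_{t+h})\bigr).
\]

\medskip\noindent\textbf{Step 2: Taylor expansion along a trajectory.}
Let $R=(1+\|X_0\|^2+\|Y_0\|^2+\|Z\|^2)^{1/2}$.
Then $\E R^2$ is finite and does not depend on $t$.
By Lemma~\ref{lem:flow}(i) and the Lipschitz bound on $\nabla f$,
\[
X_{t+h}=X_t+hY_t-\tfrac{h^2}2\nabla f(X_t)+O(R|h|^3),\qquad f(X_{t+h})=f(X_t)+O(R^2|h|),
\]
with deterministic constants that are uniform in $|t|\le T$.
On substituting into $Q_h$, the terms $h^2\|Y_t\|^2$ cancel:
\[
Q_h=\|X_t-Z\|^2+2h\langle X_t-Z,Y_t\rangle-h^2D_f(Z,X_t)+O(R^2|h|^3).
\]
Now add \eqref{eq:gain} for $h$ and for $-h$, with the same $Z$.
The terms linear in $h$ cancel, and $-2\E D_f(Z,X_t)\le M\W(t)$ by \eqref{eq:semiconvex}.
Thus, uniformly in $|t|\le T$,
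\begin{equation}\label{eq:second}
\frac{\W(t+h)+\W(t-h)-2\W(t)}{h^2}\le4\F(0)-4\F(t)-\F(t+h)-\F(t-h)+M\W(t)+O(|h|).
\end{equation}

\medskip\noindent\textbf{Step 3: Integrating in time.}
Take $h>0$ and integrate \eqref{eq:second} against
\[
\theta(t)=(T-|t|)_+=\tfrac12|t-T|+\tfrac12|t+T|-|t|.
\]
The second difference quotient of $\frac12|t|$ is the probability density $\kappa_h(t)=(h-|t|)_+/h^2$.
Moving the difference quotient onto $\theta$ by translation, the left-hand side becomes
\[
\int_\R\W(t)\bigl(\kappa_h(t-T)+\kappa_h(t+T)-2\kappa_h(t)\bigr)\dd t.
\]
As $h\downarrow0$, this tends to $\W(T)+\W(-T)-2\W(0)$, because $\W$ is continuous.
On the right-hand side, $\int\theta(t)\F(t\pm h)\dd t=\int\theta(t\mp h)\F(t)\dd t$ tends to $\int\theta\F$, because $\F$ is bounded.
Hence
\[
\W(T)+\W(-T)-2\W(0)\le\int_{-T}^T(T-|t|)\bigl(4\F(0)-6\F(t)+M\W(t)\bigr)\dd t.
\]
Since $\F$ and $\W$ are even, this is twice \eqref{eq:average}.
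\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

From here on we follow \cite[Section~3.4]{MSWW26}.
Both theorems come from one bound for a single iteration, proved in Section~\ref{sec:proofstep}.
Put $\eta=M/\alpha$ in the setting of Theorem~\ref{thm:TI}, and $\eta=M=0$ in that of Theorem~\ref{thm:LC}.

\begin{lemma}\label{lem:step}
In either setting, if $\mu_{k-1}$ is admissible, then so is $\mu_k$, and
\[
\KL(\mu_k\dvert\nu)+\frac{\Wass_2^2(\mu_k,\nu)}{9T_k^2}\le\frac{8+\eta}9\,\KL(\mu_{k-1}\dvert\nu)+\frac{\Wass_2^2(\mu_{k-1},\nu)}{9T_k^2}.
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:TI}}\label{sec:proofTI}

\begin{proof}
With $T_k^2=4/(\alpha-M)$, Talagrand's inequality bounds the last term in Lemma~\ref{lem:step} by $\frac{1-\eta}{18}\KL(\mu_{k-1}\dvert\nu)$.
Each iteration therefore multiplies the $\KL$ divergence by at most
\[
\frac{8+\eta}9+\frac{1-\eta}{18}=1-\frac{\alpha-M}{18\alpha}.\qedhere
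\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:LC}}\label{sec:proofLC}

\begin{proof}
Let $\Phi_k=\KL(\mu_k\dvert\nu)+\frac19(8/9)^k\Wass_2^2(\mu_k,\nu)$.
With $\eta=0$ and $T_k^2=(9/8)^k$, Lemma~\ref{lem:step} reads $\Phi_k\le\frac89\Phi_{k-1}$.
Hence $\Phi_K\le(8/9)^K\Phi_0$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:step}}\label{sec:proofstep}

\begin{proof}
Take $\rho_0=\mu_{k-1}$ and $\tau=T_kU$ with $U\sim w$, so that $\mu_k$ is the mixture $\E[\rho_\tau]$.
Let $J(t)=\F(0)-\F(t)\ge0$.
In both settings $M\W(t)\le2\eta\F(t)\le2\eta\F(0)$, so Lemma~\ref{lem:average} gives
\[
\W(\tau)+(1-\eta)\tau^2\F(0)\le\W(0)+6T_k^2\int_0^\infty(U-s)_+\,J(T_ks)\dd s.
\]
Take expectations.
We have $\E\tau^2=T_k^2$, and $\E(U-s)_+\le\frac32w(s)$ by Lemma~\ref{lem:clock} in Appendix~\ref{app:clock}.
So the last term has mean at most $9T_k^2\,\E J(\tau)$, and rearranging gives
\[
\E\W(\tau)+9T_k^2\,\E\F(\tau)\le\W(0)+(8+\eta)T_k^2\F(0).
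\]
In particular, the second moment of $\mu_k$ is at most $2\E\W(\tau)+2\int\|z\|^2\dd\nu<\infty$.
Convexity under mixtures now gives the stated inequality, and with it $\KL(\mu_k\dvert\nu)<\infty$.
Finally, $\mu_k$ has a positive density because each $\rho_t$ does.
\end{proof}

\section{Connections to entropic optimal transport}\label{sec:connections}

This section records the origins of Lemma~\ref{lem:kernel} and is not used in the proofs.
Let $(X,Z)$ have joint density $\pi$, marginals $\rho$ and $\sigma$, finite second moments, and finite differential entropy $\mathsf S(X,Z)$.
Apply Jensen's inequality to $e^{-\Delta/h^2}\sqrt{\rho\otimes\sigma}/\pi$ under $\pi$.
Together with \eqref{eq:duality}, Lemma~\ref{lem:kernel} then gives
\begin{equation}\label{eq:EOT}
\E\|X-Z\|^2-\Wass_2^2(\rho,\sigma)\ge h^2\bigl(\mathsf S(X\mid Z)+\mathsf S(Z\mid X)-d\log(2\pi h^2)\bigr).
\end{equation}
This is the sense in which a spread-out coupling is suboptimal.
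Step~1 in the proof of Lemma~\ref{lem:average} is the same computation for $(X_{t+h},Z)$, carried out in the velocity variable.

Inequality \eqref{eq:EOT} is a known lower bound on the entropic transport cost.
It results from dropping the Fisher information term in the dynamic formulation of the Schr\"odinger problem \cite{CGP16,GLR17}.
Lower bounds of this form also link large deviations to Wasserstein gradient flows \cite{DLR13,EMR15}.
The double integral in Lemma~\ref{lem:kernel} appears in the work of Adams, Dirr, Peletier, and Zimmer \cite[Section~8]{ADPZ11}, who bound it asymptotically in dimension one.
The lemma can also be read as a weighted $L^2$ estimate for the heat semigroup, of Davies--Gaffney type.
Our proof of it is a Phragm\'en--Lindel\"of argument, a method used for heat kernels by Coulhon and Sikora \cite{CS08}.

Entropic transport has been used before to prove inequalities from Otto calculus, for example the HWI inequality \cite{GLRT20}.
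We are not aware of an earlier use of \eqref{eq:EOT} along Hamiltonian trajectories, where the velocity itself supplies the noise.

\section{Discussion}

We have proved the accelerated mixing guarantees of \cite{MSWW26} without differentiating the evolving density or a transport map.
The dimension and the smoothness constant appear only in errors that vanish as $h\to0$.
Semi-convexity is used once, to bound $D_f(Z,X_t)$ in Step~2.

Like \cite{MSWW26}, we assume that $\nabla f$ is Lipschitz and that the flow is exact.
We do not recover the more general kinetic inequalities of \cite{LL26b} or the Verlet estimates of \cite{BR26b}.
Since \eqref{eq:gain} holds at a fixed step $h$ with an explicit error, it is natural to ask whether the same argument can shorten the analysis of numerical integrators.

\appendix

\section{Properties of the Hamiltonian flow}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
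The vector field $(y,-\nabla f(x))$ is $C^1$ and globally Lipschitz, so each $\Psi_t$ is a $C^1$ diffeomorphism of $\R^{2d}$.
The field is divergence-free and orthogonal to $\nabla H$, so $\Psi_t$ preserves Lebesgue measure and $H$.

(i) The vector field grows at most linearly, so this follows from Gr\"onwall's inequality.

(ii) Conservation of volume and of $H$ gives
\[
p_t(x,y)=p_0(\Psi_{-t}(x,y))=q_0(\Psi_{-t}^X(x,y))\,\nu(x)\gamma_d(y)>0.
\]
This is the stated identity, and it shows that $\rho_t(x)=\int p_t(x,y)\dd y$ is positive.
Passing to marginals,
\[
\F(t)\le\KL(p_t\dvert\nu\otimes\gamma_d)=\E\log q_0(X_0)=\F(0).
\]
The second moment of $\rho_t$ is finite by (i).

(iii) The formula for $\rho_t(x)$ is jointly measurable in $(t,x)$, so $\F$ is measurable.
By (i), $t\mapsto X_t$ is locally Lipschitz in $L^2$, so $\W$ is continuous by the triangle inequality for $\Wass_2$.
Since $\Psi_{-t}^X(x,y)=\Psi_t^X(x,-y)$ and $\gamma_d$ is symmetric, $\rho_{-t}=\rho_t$.

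(iv) Fix $x,y,y'$, and put $v=y-y'$, $\xi_s=\Psi_s^X(x,y)-\Psi_s^X(x,y')$, and $m=\max_{|s|\le|h|}\|\xi_s\|$.
We have $\xi_0=0$, $\dot\xi_0=v$, and $\|\ddot\xi_s\|\le L\|\xi_s\|$.
Hence $\|\xi_s-sv\|\le\frac12Lh^2m$ for $|s|\le|h|$.
This first gives $m\le2|h|\|v\|$, and then
\[
\|\xi_h\|\ge(1-Lh^2)|h|\|v\|\ge e^{-2Lh^2}|h|\|v\|.
\]
So the $C^1$ map $y\mapsto\Psi_h^X(x,y)$ is injective, and its Jacobian determinant is at least $e^{-2dLh^2}|h|^d$ in absolute value.
The claim follows by a change of variables.
\end{proof}

\section{Auxiliary results and proofs}

\subsection{The integration-time distribution}\label{app:clock}

This bound and the first half of its proof are from \cite[Appendix~E.2]{MSWW26}.

\begin{lemma}\label{lem:clock}
Under Assumption~\ref{as:time}, $\E(U-s)_+\le\frac32w(s)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $b=1/w(0)\in(0,\infty)$.
Log-concavity gives $w(0)w(s+r)\le w(s)w(r)$ for $r,s\ge0$, so
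\[
\E(U-s)_+=\int_0^\infty r\,w(s+r)\dd r\le b\,\E[U]\,w(s).
\]
The polynomial $P(u)=(3u+b)(u-b)$ is nonpositive on $[0,b]$ and positive on $(b,\infty)$.
Since $w\le1/b$,
\[
3-2b\,\E[U]-b^2=\E P(U)\ge\frac1b\int_0^bP(u)\dd u=-b^2.
\]
Thus $b\,\E[U]\le\frac32$.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollaries~\ref{cor:TI} and~\ref{cor:LC}]
The accuracy claims follow by substituting $K$ into the theorems.
We have $\E U\le1$, and $U\le B$ almost surely in the bounded case, so it remains to bound $\sum_kT_k$.

In Corollary~\ref{cor:TI}, the inequality $-\log(1-u)\ge u$ gives $K\le\frac{18\alpha}{\alpha-M}\ell+1\le\frac{19\alpha}{\alpha-M}\lceil\ell\rceil$.
Multiply by $T_k=2/\sqrt{\alpha-M}$.

In Corollary~\ref{cor:LC}, put $r=\sqrt{9/8}$.
Then $r^{K-1}\le\sqrt{\Phi_0/\varepsilon}$, and $\sum_{k=1}^Kr^k\le\frac{r^2}{r-1}r^{K-1}\le19\,r^{K-1}$.
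\end{proof}

\end{document}
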